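# The sample size needed for perfect sampling: Dirichlet-multinomial regression and other crossed-effects models

Claude

*Autonomous unpublished manuscript*

## Summary

We study regression models with $r$ crossed factors of $d$ levels each, a uniformly random signed design, bounded effects and $N$ discrete responses. The likelihood is smooth and its Kullback–Leibler divergence increases away from the truth, but it need not be log-concave. For data simulated from the model with $N/(d\log d)\to\infty$, the Gibbs sampler mixes in $O(\log N)$ block updates from every starting point. We ask how large $N$ must be for a sampler that is exact on every dataset to stop quickly on such data. The answer is governed by the signs of numbers $\kappa_2\leqslant\cdots\leqslant\kappa_r$ that do not depend on $d$ or $N$. If $\kappa_t>0$ and $N\geqslant d^{t/2}\log^3d$, a composite bounding chain gives exact draws in $O(\log N)$ expected updates after polynomial preprocessing. If $\kappa_t<0$ and $N\leqslant d^{(t+1)/2-\epsilon}$, then, under a hardness hypothesis for planted constraint satisfaction problems, no perfect sampler stops in polynomial time with nonvanishing probability. The two exponents match unless some $\kappa_t$ is zero, and each of $1,3/2,\ldots,r/2$ occurs. Both extremes occur for the Dirichlet-multinomial model with known mean and covariates acting on the concentration.

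*Some key words:* Average-case complexity; Bounding chain; Coupling from the past; Crossed random effects; Gibbs sampler; Perfect sampling.

## 1. The Dirichlet-multinomial model with covariates

Overdispersed counts are often modelled by a Dirichlet-multinomial distribution whose concentration depends on covariates, for example in population genetics (Foll & Gaggiotti, 2006). Stein & Meng (2013) constructed a perfect sampler for the model without covariates, by composing an update that shrinks a bounding set with one that collapses it. They closed with two challenges: to accommodate covariates, and to make perfect sampling a routine tool of Bayesian computation. The second might seem to be only a matter of ingenuity. Göbel et al. (2024) convert any finite Markov chain with a known mixing bound into a perfect sampler, and lower bounds such as that of Ding et al. (2025) concern particular classes of bounding chains.

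In this paper we locate the boundary of efficient perfect sampling over a class of regression models. Ordinary Gibbs sampling works throughout the class once there are slightly more observations than parameters; this is Theorem 1. Perfect sampling can require polynomially more. A variational problem involving a single observation gives the exponent, apart from exact ties. Theorem 2 attains that exponent with a composite bounding chain. Theorem 3 shows, under a hardness hypothesis stated in § 4, that no algorithm of any kind improves it.

Fix $r\geqslant2$ and write $[d]=\{1,\ldots,d\}$. For each factor $l\in[r]$, row $i\in[N]$ has a level $a_{il}\in[d]$ and a covariate $s_{il}\in\{-1,1\}$, all independent and uniform. The parameter $\beta\in\Omega=[-B,B]^{rd}$ has coordinates indexed by $j=(l,a)$, and

$$\eta_i(\beta)=\mu+\sum_{l=1}^r s_{il}\beta_{l,a_{il}}=\mu+x_i^{\rm T}\beta$$

lies in $J=[\mu-rB,\mu+rB]$. The offset $\mu$ is known. The responses $y_i$ are independent draws from $f\{\cdot\mid\eta_i(\beta)\}$ on a finite set. The coordinates of $\beta$ have independent priors with a positive, twice continuously differentiable density $g$ on $[-B,B]$. With $L(y,\eta)=-\log f(y\mid\eta)$, the posterior is

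$$\pi(\beta)\propto e^{-U(\beta)}\prod_jg(\beta_j),\qquad U(\beta)=\sum_{i=1}^NL\{y_i,\eta_i(\beta)\}.\tag{1}$$

Let ${\rm kl}(\eta,\eta')=\sum_yf(y\mid\eta)\{L(y,\eta')-L(y,\eta)\}$. We assume the following throughout.

*Property* 1. The function $f(y\mid\cdot)$ is positive and three times continuously differentiable on $J$, and for some $c>0$,

$$(\eta'-\eta)\,\partial\,{\rm kl}(\eta,\eta')/\partial\eta'\geqslant c(\eta'-\eta)^2\qquad(\eta,\eta'\in J).$$

Consequently ${\rm kl}(\eta,\eta')\geqslant c(\eta'-\eta)^2/2$, and the Fisher information is at least $c$. Conditions of this kind are familiar in nonconvex estimation (Mei et al., 2018). Property 1 holds for any binary regression whose success probability is smooth, lies in $(0,1)$ and has a positive derivative. Our leading example is

$$f(y\mid\eta)=\frac{n!}{\prod_jy_j!}\,\frac{\Gamma(\omega)}{\Gamma(\omega+n)}\prod_{j=1}^k\frac{\Gamma(\omega\lambda_j+y_j)}{\Gamma(\omega\lambda_j)},\qquad\omega=e^\eta,\tag{2}$$

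with $k\geqslant2$ classes, row total $n\geqslant2$ and a known positive probability vector $\lambda$. The next lemma is a population counterpart of the unimodality theorem of Levin & Reeds (1977).

LEMMA 1. *The likelihood* (2) *has Property* 1.

*Proof.* Up to a term free of $y$, the score at $\eta'=\log\omega'$ is $\sum_j\phi_j(y_j)$, where $\phi_j(y)=\sum_{m=0}^{y-1}\omega'\lambda_j/(\omega'\lambda_j+m)$. Since $\phi_j$ is strictly concave, its expectation under ${\rm Bin}(n,p)$ is strictly concave in $p$. Under $f(\cdot\mid\eta)$, this $p$ has a beta distribution with mean $\lambda_j$ and concentration $\omega$.

For $\omega_1<\omega_2$, the ratio of the second beta density to the first is strictly log-concave and vanishes at 0 and 1, so it exceeds 1 precisely on an interior interval. The two means agree, so we may subtract from the concave function the line through its values at the ends of that interval. The result has the same sign as the difference of the densities. Hence the expected score increases strictly with $\eta$, and it is zero at $\eta=\eta'$.

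Thus $(\eta'-\eta)^{-1}\partial\,{\rm kl}/\partial\eta'$ is positive off the diagonal. It extends continuously to the diagonal as the variance of a nonconstant score, and compactness completes the proof. □

The quantities $r,\mu,B,f,g$ are fixed, and constants $c,C>0$ depend only on them and on any tolerances already fixed. We let $d\to\infty$ with

$$D=N/d,\qquad D/\log d\to\infty,\tag{3}$$

so that $\log N=o(D)$. Simulated data are generated from a value $\beta^*$ drawn from the prior, and high probability means probability tending to 1. A perfect sampler must have output law (1) for every dataset; only its running time is assessed on simulated data. We assume that $f$, $g$ and their derivatives can be evaluated in time polynomial in the number of digits required. Unlabelled norms are Euclidean for vectors and spectral for matrices.

## 2. A Gibbs sampler and two couplings

### 2·1. *The updates*

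Let $R_j$ be the set of rows that involve coordinate $j$. The full conditional density of $\beta_j$ at $v$ is proportional to $\exp\{-V_j(v;\beta)\}$, where $V_j(v;\beta)$ is $\sum_{i\in R_j}L\{y_i,\eta_i(\beta)\}-\log g(\beta_j)$ evaluated at $\beta_j=v$. If $|R_j|\leqslant2D$, then $V_j$ is $CD$-Lipschitz in $v$. For every $v_0$, the conditional density at $v$ is then at most

$$CD\exp\{V_j(v_0;\beta)-V_j(v;\beta)\}.\tag{4}$$

The coordinates of one factor are conditionally independent. A block update redraws all of them, and our Gibbs sampler updates a uniformly chosen factor at each step. Papaspiliopoulos et al. (2020) analyse block samplers for Gaussian crossed effects. Here even the full conditionals can fail to be log-concave.

We realize the update of factor $l$ by two random maps.

- The map $\Phi_l$ sets each coordinate to its conditional $u_j$-quantile, with independent uniform inputs $u_j$.
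- The map $\Psi_l$ uses rejection sampling with shared proposals, in the spirit of Murdoch & Green (1998). For each $j$ it reads independent uniform pairs $(v,u)\in[-B,B]\times[0,1]$ and returns the first $v$ for which

$$u\leqslant\exp\{\min V_j(\cdot\,;\beta)-V_j(v;\beta)\}.\tag{5}$$

If $|R_j|\leqslant2D$, each pair is accepted with probability at least $c/D$.

### 2·2. *Local contraction*

For $j\ne j'$ let $A_{jj'}=|R_j\cap R_{j'}|$, and let $A_{jj}=0$. The expectation $\bar A$ has entries $D/d$ between different factors and zero otherwise. Given a point $b\in\Omega$, put $H=\nabla^2U(b)=\sum_iL''\{y_i,\eta_i(b)\}x_ix_i^{\rm T}$. Let $\delta>0$ be small and let $\varepsilon=\delta^{20}$. The constants $c_0,C_0$ below are supplied by Lemma 4. No constant in this subsection depends on $\delta$.

*Condition* 1.

(a) Every $|R_j|\leqslant2D$, and $\|A-\bar A\|\leqslant\varepsilon D$.

(b) The least eigenvalue of $H$ is at least $c_0D$.

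(c) For all $j$ and $v$, $V_j(v;b)-V_j(b_j;b)\geqslant D\{c_0(v-b_j)^2-\varepsilon\}$.

(d) The set $I=\{j:|b_j|>B-\delta\}$ has at most $C_0\delta d$ elements.

Under Condition 1, $\|h\|_H=(h^{\rm T}Hh/D)^{1/2}$ lies between $c\|h\|$ and $C\|h\|$. Let $\Pi_lh$ replace each coordinate $h_j$ of factor $l$ by $-H_{jj}^{-1}\sum_{j'\ne j}H_{jj'}h_{j'}$ and leave the others unchanged. This is an orthogonal projection for $\|\cdot\|_H$. Call the inputs of $\Phi_l$ moderate if they all lie in $[N^{-3},1-N^{-3}]$.

LEMMA 2. *Assume Condition* 1, *with $\delta$ small and $d$ large. Let $\beta,\beta'\in\Omega$ and $h=\beta-\beta'$ satisfy $\|\beta'-b\|_\infty\leqslant\delta^3$ and $\|h\|\leqslant\delta^7d^{1/2}$. For all moderate inputs,*

$$\|\Phi_l(\beta)-\Phi_l(\beta')-\Pi_lh\|\leqslant C\delta^{1/2}\|h\|+N^{-10}.$$

Only one of the two states has to be close to $b$ in every coordinate, so the lemma controls an entire Euclidean ball.

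*Proof.* Define the vectors $m=A|h|/D$ and $q=Ah^2/D$, with absolute values and squares taken entrywise. Condition 1(a) gives $m_j\leqslant C$, $m_j^2\leqslant2rq_j$ and $\|m\|\leqslant2r\|h\|$. Writing $A=\bar A+(A-\bar A)$ also gives

$$\|q\|\leqslant(r/d)^{1/2}\|h\|^2+2B\varepsilon\|h\|\leqslant C\delta^7\|h\|,$$

$$\|1_Im\|\leqslant|I|^{1/2}\|h\|_1/d+\varepsilon\|h\|\leqslant C\delta^{1/2}\|h\|.$$

It therefore suffices to bound the error in each coordinate $j$ of factor $l$ by

$$C\{\delta m_j+\delta^{-6}q_j+1_I(j)m_j\}+N^{-11}.\tag{6}$$

Since $|(\Pi_lh)_j|\leqslant Cm_j\leqslant C$, this is immediate if $q_j>\delta^6$. Suppose that $q_j\leqslant\delta^6$, so that $m_j\leqslant C\delta^3$.

For $\theta\in[0,1]$ put $V_\theta(v)=V_j(v;\beta'+\theta h)$. This differs from $V_j(v;b)$ by at most $C\delta^3D$. By Condition 1(c) and (4), the corresponding density is at most $CD\exp(-c_0\delta^2D/2)\leqslant N^{-20}$ wherever $|v-b_j|\geqslant\delta$.

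Let $[v_-,v_+]=[b_j-\delta,b_j+\delta]\cap[-B,B]$. For $i\in R_j$ set $\Delta_i=\sum_{l'\ne l}s_{il'}h_{l',a_{il'}}$, so that $\sum|\Delta_i|\leqslant Dm_j$ and $\sum\Delta_i^2\leqslant rDq_j$. On this interval, the $i$th predictor in $V_\theta$ is within $C\delta+|\Delta_i|$ of $\eta_i(b)$. Using a dot for differentiation in $\theta$, we obtain

$$V_\theta''=H_{jj}+O(\delta D)\geqslant c_0D/2,\qquad\dot V_\theta'=-H_{jj}(\Pi_lh)_j+O\{D(\delta m_j+q_j)\}.$$

Hence

$$-\dot V_\theta'/V_\theta''=(\Pi_lh)_j+O(\delta m_j+q_j).\tag{7}$$

Let $p$, $F$ and $z_\theta$ be the density, distribution function and $u$-quantile of the conditional law restricted to $[v_-,v_+]$, where $u=u_j$. A unimodal density on an interval of length at most 1 satisfies $p\geqslant\min(F,1-F)$. The restriction changes the quantile level by $O(N^{-20})$, so it changes the quantile by at most $N^{-16}$.

Now use Hoeffding's covariance kernel, as in Menz & Otto (2013). Differentiating $F(z_\theta)=u$ gives

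$$\dot z_\theta=-\int\dot V_\theta'(v)w(v)\,dv,\qquad w(v)=\frac{F(v\wedge z_\theta)\{1-F(v\vee z_\theta)\}}{p(z_\theta)}\geqslant0.$$

Integration by parts, with $V_\theta'p=-p'$, gives

$$\int V_\theta''(v)w(v)\,dv=1-\frac{(1-u)p(v_-)+up(v_+)}{p(z_\theta)}.$$

This number lies in $[0,1]$. If $j\notin I$, both endpoints are at distance $\delta$ from $b_j$, and it is at least $1-N^{-16}$. Thus $\dot z_\theta$ is the integral of (7) against a nonnegative measure of that total mass. Integrating over $\theta$ proves (6). □

LEMMA 3. *There is $\rho>0$ such that, under Condition* 1, *both $r^{-1}\sum_l\|\Pi_lh\|_H$ and $\|\Pi_r\cdots\Pi_1h\|_H$ are at most $(1-2\rho)\|h\|_H$.*

*Proof.* We have $\sum_l\|h-\Pi_lh\|_H^2=\sum_j(Hh)_j^2/(DH_{jj})\geqslant c\|h\|_H^2$. Pythagoras' theorem and Jensen's inequality give the first claim. For the second, let $h^0=h$ and $h^l=\Pi_lh^{l-1}$. As $h^l$ is in the range of $\Pi_l$,

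$$\|h-\Pi_lh\|_H^2\leqslant\|h-h^l\|_H^2\leqslant r\sum_{l'}\|h^{l'-1}-h^{l'}\|_H^2=r(\|h\|_H^2-\|h^r\|_H^2).$$

Summing over $l$ completes the proof. □

Fix a sufficiently small $\delta$, and put $R=\delta^8d^{1/2}$ and $M=\lceil10\rho^{-1}\log N\rceil$. Suppose that two states are at $H$-distance $Z\leqslant R$, that the inputs are moderate, and that the second state is within $\delta^3$ of $b$ in supremum norm before each update. By Lemmas 2 and 3, their distance after the sweep $\Phi_r\circ\cdots\circ\Phi_1$ is at most

$$(1-\rho)Z+N^{-9}.\tag{8}$$

The same bound holds for the average over $l$ of the distance after a single $\Phi_l$.

### 2·3. *Mixing time*

Let $K(\beta)=E\,{\rm kl}(\mu+x^{\rm T}\beta^*,\mu+x^{\rm T}\beta)$, where the expectation is over a new design row $x$. Since $E(xx^{\rm T})$ is $d^{-1}$ times the identity, Property 1 gives

$$K(\beta)\geqslant c\|\beta-\beta^*\|^2/d,\qquad(\beta-\beta^*)^{\rm T}\nabla K(\beta)\geqslant c\|\beta-\beta^*\|^2/d.\tag{9}$$

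The following facts are proved in the Appendix.

LEMMA 4. *For simulated data satisfying* (3):

(i) $\sup_\beta|U(\beta)-U(\beta^*)-NK(\beta)|=o_p(N)$;

(ii) *there are $c_0,C_0$ such that, for each $\delta$ and some $\zeta>0$, with high probability Condition* 1 *holds at every $b$ with $\|b-\beta^*\|_\infty\leqslant\zeta$;*

(iii) *for each $\zeta>0$, with high probability $\pi(\|\beta-\beta^*\|_\infty>\zeta)\leqslant N^{-3}$.*

THEOREM 1. *Assume Property* 1 *and* (3). *With high probability over simulated data, for every starting point and every $\xi\in(0,1/2)$, the Gibbs sampler is within total variation distance $\xi$ of $\pi$ after $C\log N\log(1/\xi)$ block updates.*

*Proof.* Fix data for which the conclusions of Lemma 4 hold, and take $b=\beta^*$. By submultiplicativity it suffices to treat $\xi=1/4$.

Suppose that $\|\beta-\beta^*\|>\delta^9d^{1/2}$. By (9), moving some factor towards its true value decreases $K$ at rate at least $c\delta^{18}/r$. The second derivative along that segment is bounded. Changing this factor alone can therefore reduce $K$ by a constant $2\upsilon>0$.

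Since $K$ is Lipschitz in supremum norm, a set of values of the factor with prior mass at least $e^{-Cd}$ reduces $K$ by $3\upsilon/2$. By Lemma 4(i), the block update reduces $K$ by at least $\upsilon$, except with probability $\exp\{-\upsilon N/2+o(N)\}$. The right factor is chosen with probability at least $1/r$, and $0\leqslant K\leqslant C$. Hence, from any start, the chain enters $\{\|\beta-\beta^*\|\leqslant\delta^9d^{1/2}\}$ within a bounded number of steps with probability at least $19/20$.

Run an independent stationary chain until this entrance time. Then apply the same randomly chosen maps $\Phi_l$ to both chains for $M$ steps. With probability $1-o(1)$, the inputs are moderate and the stationary chain stays within $\delta^9$ of $\beta^*$ in supremum norm. Let $Z_n$ be the $H$-distance after $n$ steps, set permanently to zero once either requirement fails.

We have $Z_0\leqslant R/20$, and (8) bounds the conditional mean of $Z_{n+1}$ while $Z_n\leqslant R$. The supermartingale maximal inequality shows that some $Z_n$ exceeds $R$ with probability at most $1/20+o(1)$. Also,

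$$E\{Z_M1(\max_nZ_n\leqslant R)\}\leqslant(1-\rho)^MR+N^{-9}/\rho.$$

Thus, with probability at least $9/10-o(1)$, the two chains come within Euclidean distance $N^{-8}$. Their block conditional densities then differ by a factor $\exp\{O(N^{-7})\}$. Maximal coupling for another $\lceil\log N\rceil$ steps makes all factors agree with probability $1-o(1)$. □

## 3. Perfect sampling using bounding chains

### 3·1. *Margins*

Coupling from the past (Propp & Wilson, 1996) with a bounding chain (Huber, 2004) must account for all starting points using only facts that can be checked on the data. Condition 1 can be checked quickly. The difficulty lies in Lemma 4(i), which excludes a distant value of $\beta$ that fits better than the truth. With roughly $d^{t/2}$ rows we shall be able to verify that every $\beta$ looks independent of the noise when examined $t$ factors at a time. The following definition measures whether that is enough.

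In this definition $b$, $\beta$ and $s$ have length $r$ and describe a single row. Given distributions $\gamma=(\gamma_1,\ldots,\gamma_r)$ on $[-B,B]^2$, let $P_\gamma$ be the law of $(y,s,b,\beta)$ obtained by drawing the pairs $(b_l,\beta_l)\sim\gamma_l$ and uniform signs $s_l$ independently, and then $y\sim f(\cdot\mid\mu+s^{\rm T}b)$.

Call a law $Q$ $t$-admissible if there is a $\gamma$, all of whose first marginals are $g$, such that $(y,s,b,\beta_S)$ has the same law under $Q$ and $P_\gamma$ for every $S\subseteq[r]$ of size $t$. For $2\leqslant t\leqslant r$, define the margin

$$\kappa_t=\inf_Q\frac{E_Q\{L(y,\mu+s^{\rm T}\beta)-L(y,\mu+s^{\rm T}b)\}}{E_Q\|\beta-b\|^2},\tag{10}$$

where the infimum is over $t$-admissible laws with positive denominator.

The margins are nondecreasing in $t$. For $t=r$ we have $Q=P_\gamma$, the numerator is an expected Kullback–Leibler divergence, and Property 1 gives $\kappa_r>0$. We call

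$$\tau=\min\{t\geqslant2:\kappa_t>0\}$$

the order of the model. For the rest of this section, fix $t$ with $\kappa_t>0$.

### 3·2. *A certificate*

Returning to vectors $b,\beta\in\Omega$, we wish to verify the following.

*Condition* 2. For every $\beta\in\Omega$, $\;U(\beta)-U(b)\geqslant\kappa_tD\|\beta-b\|^2-\varepsilon N$.

Our method adapts the certification of $t$-wise uniformity by Allen et al. (2015) and the use of computable tensor norms by Barak & Moitra (2016). Put $d_1=d^{\lfloor t/2\rfloor}$ and $d_2=d^t/d_1^2$, and index $[d]^t$ by $(u,v,w)\in[d_1]\times[d_1]\times[d_2]$. For an array $T$ on $[d]^t$, define

$$\nu(T)^2=d_2\max_G\sum_w\sum_{u,v,u',v'}T(u,v,w)T(u',v',w)G_{uv,u'v'}.$$

Here $G$ ranges over positive semidefinite matrices with diagonal at most 1 whose rearrangement $\tilde G_{uu',vv'}=G_{uv,u'v'}$ has nuclear norm at most $d_1^2$. Being a maximum of seminorms, $\nu$ is a seminorm. Semidefinite programming computes it to any fixed accuracy in polynomial time. For all $\psi_1,\ldots,\psi_t:[d]\to[-1,1]$,

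$$\Big|\sum_{a\in[d]^t}T(a)\prod_{l=1}^t\psi_l(a_l)\Big|\leqslant\nu(T)\leqslant d_2\max_w\sum_{u,v}|T(u,v,w)|.\tag{11}$$

The first inequality follows from the Cauchy–Schwarz inequality in $w$, with $G$ the rank-one matrix built from the functions of $u$ and $v$. The second holds because the entries of $G$ lie in $[-1,1]$.

Fix an integer $p$. A test function $\phi$ is the indicator of one value of $(y,s)$ multiplied by a monomial of degree at most $p$ in the $r$ numbers $b_{l,a_l}/B$ belonging to a row. Write $\phi_i$ for its value in row $i$. For $|S|=t$ and $a\in[d]^S$, put

$$T_{S,\phi}(a)=\frac1N\sum_{i=1}^N\phi_i1(a_{iS}=a)-E_b\{\phi_01(a_{0S}=a)\},$$

where row 0 is a new row generated with parameter $b$. The expectation is a sum of $O(d^r)$ terms. We say that the certificate holds at $b$ if every $\nu(T_{S,\phi})\leqslant1/p$ and, within each factor, the first $p$ empirical moments of $b$ are within $1/p$ of those of $g$.

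LEMMA 5. *There is a $p$, depending only on the model and $\varepsilon$, such that for every dataset and every $b$ the certificate implies Condition* 2.

*Proof.* Given $\beta$, let $\hat\gamma_l$ be the empirical law of $(b_j,\beta_j)$ over factor $l$. Let $\hat Q$ be the empirical law, over rows, of the response, the signs and the $r$ relevant coordinates of $b$ and $\beta$. Condition 2 says that

$$E_{\hat Q}\{L(y,\mu+s^{\rm T}\beta)-L(y,\mu+s^{\rm T}b)\}\geqslant\kappa_tE_{P_{\hat\gamma}}\|\beta-b\|^2-\varepsilon.\tag{12}$$

By the certificate and (11), any test function times any monomial in $\beta_S/B$ has expectations under $\hat Q$ and $P_{\hat\gamma}$ that differ by at most $1/p$.

If the lemma were false, there would be such a pair $(\hat\gamma,\hat Q)$ violating (12) for every $p$. These laws live on fixed compact spaces, so a subsequence converges weakly to some $(\gamma,Q)$. The map $\gamma\mapsto P_\gamma$ is continuous, and moments determine laws on compact sets, so $Q$ is $t$-admissible. Its numerator in (10) is at most $\kappa_t$ times its denominator minus $\varepsilon$. This contradicts (10) if the denominator is positive. If the denominator is zero then so is the numerator, which is again a contradiction. □

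LEMMA 6. *Fix $p$ and let $N\geqslant d^{t/2}\log^3d$. For some $\zeta>0$, with high probability over simulated data, the certificate holds at every $b$ with $\|b-\beta^*\|_\infty\leqslant\zeta$.*

The proof is in the Appendix. Uniformity in $b$ allows us to choose $b$ from the data.

### 3·3. *Composite algorithm*

As preprocessing, run the Gibbs sampler from zero for $\lceil\log^3N\rceil$ steps, call the result $b$, and check Condition 1 and the certificate at $b$.

To shrink the whole state space we use an independence Metropolis–Hastings step $\Xi$, a device due to Murdoch (2000). All states share one proposal and one uniform acceptance variable. The proposal law is the equal mixture of the uniform laws on $\Omega$ and on $\Omega_b=\{\beta\in\Omega:\|\beta-b\|_\infty\leqslant\varepsilon\}$. One cycle of the algorithm is the random map

$$F=\Psi_r\circ\cdots\circ\Psi_1\circ(\Phi_r\circ\cdots\circ\Phi_1)^M\circ\Xi.$$

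The last two stages follow the shrink-then-coalesce strategy of Stein & Meng (2013), with ellipsoids as bounding sets. The centre of the ellipsoid starts at $b$ after $\Xi$ and follows the remaining maps. We flag a cycle if all of the following hold:

(i) both preprocessing checks succeeded, and the proposal of $\Xi$ lies in $\Omega_b$;

(ii) every $\Phi_l$ has moderate inputs and begins with the centre within $\delta^3$ of $b$ in supremum norm;

(iii) whenever the centre evaluates (5), the two sides differ by more than $N^{-6}$.

We also flag a cycle if the acceptance variable of $\Xi$ is below $e^{-C'(N+d)}$, where $C'$ is chosen to make this a lower bound on all acceptance ratios. For the finitely many $d$ that are too small for our estimates, only this last rule is used.

LEMMA 7. *For sufficiently small $\delta$, a flagged cycle is a constant map.*

*Proof.* Under the last rule every state accepts the same proposal. Suppose instead that (i)–(iii) hold.

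The proposal has $U\leqslant U(b)+C\varepsilon N$, with $C$ independent of $\delta$. The prior and proposal densities contribute $O(d)=o(N)$ to the log acceptance ratio. A state $\beta$ that rejects must therefore have $U(\beta)\leqslant U(b)+(C+1)\varepsilon N$. Condition 2 then gives $\|\beta-b\|^2\leqslant(C+2)\varepsilon d/\kappa_t$. Since $\varepsilon=\delta^{20}$, all states, including those that accept, are within $H$-distance $R$ of $b$ after $\Xi$.

By (ii) and (8), the $M$ sweeps bring every state within Euclidean distance $N^{-8}$ of the centre. The right-hand side of (5) then varies by $O(N^{-7})$ across states. By (iii), all states accept the same values under $\Psi_1$. They remain within $N^{-8}$ of the centre, so the same happens under $\Psi_2,\ldots,\Psi_r$. □

The algorithm generates independent cycles $F_1,F_2,\ldots$ until the first flagged one, $F_{n_0}$. It returns the constant value of $F_1\circ\cdots\circ F_{n_0}$.

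## 4. Theoretical results: the threshold for perfect sampling

THEOREM 2. *Assume Property* 1 *and $\kappa_t>0$. For every dataset, the composite algorithm stops almost surely and returns an exact draw from* (1). *Its preprocessing takes polynomial time. If $N\geqslant d^{t/2}\log^3d$, then with high probability over simulated data and the preprocessing, each draw takes $O(\log N)$ updates in conditional expectation.*

*Proof.* Given $b$, each cycle preserves $\pi$ and is flagged with positive probability. If $\beta\sim\pi$ is independent of the cycles, then $F_1\circ\cdots\circ F_n(\beta)$ has law $\pi$. By Lemma 7 it equals the output whenever $n\geqslant n_0$. Letting $n\to\infty$ proves exactness.

For simulated data, Theorem 1 shows that with high probability the law of $b$ is within $1/N$ of $\pi$. By Lemmas 4 and 6, both preprocessing checks then succeed with high probability, and (i) has probability at least $1/2$.

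If $b$ had exactly the law $\pi$, so would each subsequent centre. Lemma 4(iii) and a union bound therefore show that (ii) fails with probability $o(1)$ on average over $b$. By Markov's inequality, the conditional failure probability given $b$ is $o(1)$ with high probability.

The centre evaluates (5) $O(dD)$ times in expectation, each time with a new uniform variable, so (iii) fails with probability $O(N^{-5})$. A cycle is thus flagged with probability at least $1/3$. Each cycle has $O(\log N)$ updates and is run at most twice. □

We have counted univariate quantiles and minima as elementary operations. This does not conceal a hard computation. Under Condition 1, the conditional laws of a centre satisfying (ii) are localized as in Lemma 2, so quadrature gives their moderate quantiles to accuracy $N^{-12}$ in polynomial time. Such errors are absorbed by (8), and (iii) needs only polynomial accuracy. Conditions 1 and the certificate hold with fixed slack on simulated data, so they too can be checked approximately. Finally, the weight of $\Omega_b$ in the proposal may be raised to $1-1/N$ without changing the proofs. The first cycle is then flagged with high probability, in which case no other cycle is evaluated.

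A lower bound for all algorithms needs a complexity assumption. Fix a finite set $\mathcal A$ and an integer $q\geqslant2$. For each $\alpha\in\mathcal A$, let $Q_\alpha$ be a strictly positive rational probability mass function on $[q]^r$ whose $t$-dimensional marginals are all uniform. Consider two laws for $m$ pairs $(\alpha,a)\in\mathcal A\times[d]^r$.

- Under the null law, the pairs are independent and uniform.
- Under the planted law, hidden values $z_{l,a}\in[q]$ are first drawn independently and uniformly. The pairs are then drawn independently, with probabilities proportional to $Q_\alpha(z_{1,a_1},\ldots,z_{r,a_r})$.

*Hypothesis* 1. If $m\leqslant d^{(t+1)/2-\epsilon}$ for a fixed $\epsilon>0$, then the acceptance probabilities of any polynomial-time randomized test under the two laws differ by $o(1)$.

This is the hardness conjecture for noisy planted constraint satisfaction, stated for general finite alphabets and several constraint types. It extends assumptions of Feige (2002) and Alekhnovich (2003), and it is unproved. Feldman et al. (2018) established the corresponding bound for statistical-query algorithms in the Boolean case. Kothari et al. (2017) obtained sum-of-squares lower bounds for refutation with the same exponent.

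THEOREM 3. *Assume Property* 1, (3) *and Hypothesis* 1. *Suppose that $\kappa_t<0$ and $N\leqslant d^{(t+1)/2-\epsilon}$ for a fixed $\epsilon>0$. Consider any algorithm whose output law is within total variation distance $\xi$ of* (1) *for every dataset. On simulated data, it stops within any given polynomial time with probability at most $\xi+o(1)$. In particular, this probability tends to zero for every perfect sampler.*

Combining the two theorems, perfect sampling is efficient once $N\geqslant d^{\tau/2}\log^3d$. If $\tau=2$, this is only logarithmically more than (3). If $\tau\geqslant3$ and $\kappa_{\tau-1}\ne0$, then under Hypothesis 1 the exponent $\tau/2$ cannot be reduced, although the Gibbs sampler mixes in logarithmic time throughout (3).

The proof turns a sampler into a test. Related reductions were used by Daniely & Shalev-Shwartz (2014) for learning, and by Kunisky (2023) for general-purpose sampling of Ising models.

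*Proof of Theorem* 3. We first discretize a law with negative numerator in (10). Let $Q$ be such a law, with associated $\gamma$, and put $L_*=E_QL(y,\mu+s^{\rm T}b)$.

Apply the randomized probability integral transform of $\gamma_l(\cdot\mid b_l)$ to each $\beta_l$, using independent auxiliary variables. This gives $u_l\in[0,1]$ such that $\beta_l$ is a function of $(b_l,u_l)$. Under $P_\gamma$, the $u_l$ are independent and uniform given $(y,s,b)$. Under $Q$ the same is therefore true of any $t$ of them.

Divide $[-B,B]$ into $q$ equal intervals, and let $\chi_l$ index the interval containing $b_l$. Put $z_l=\lceil qu_l\rceil$ and $G_l(\chi_l,z_l)=E(\beta_l\mid\chi_l,z_l)$. Let $\alpha=(y,s,\chi)$, and let $Q_\alpha$ be the conditional law of $z$ given $\alpha$; its $t$-dimensional marginals are uniform. By martingale convergence, $G_l\to\beta_l$ in mean as $q\to\infty$ through powers of 2. So for some fixed $q$ and $\Delta>0$,

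$$E\,L\Big\{y,\mu+\sum_ls_lG_l(\chi_l,z_l)\Big\}<L_*-4\Delta.\tag{13}$$

The left-hand side depends only on the law of $(\alpha,z)$. Laws with uniform $t$-dimensional marginals form a rational polytope containing the uniform law. We may therefore perturb each $Q_\alpha$ to be positive and rational while keeping (13).

Next we convert pairs $(\alpha,a)$ into regression data. Draw $\beta^*$ from the prior. Discard a pair unless each $\beta^*_{l,a_l}$ lies in interval $\chi_l$. Otherwise retain it, as a row $(y,s,a)$, with probability $f(y\mid\mu+\sum_ls_l\beta^*_{l,a_l})$. Put $p_0=2^r/|\mathcal A|$, start from $m=\lceil2N/p_0\rceil$ pairs, and keep the first $N$ retained rows. Working to $O(\log N)$ digits changes their law by $o(1)$.

Under the null law the retention probability is exactly $p_0$, and the retained rows are simulated data with parameter $\beta^*$. The law of large numbers and Lemma 4(i) give

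$$\min_\beta U(\beta)/N\geqslant L_*-o_p(1).\tag{14}$$

Under the planted law, the empirical distribution of $(\beta^*_j,z_j)$ in each factor converges to the product of $g$ and the uniform law. The retention probability thus tends to $p_0$. Given $(\beta^*,z)$, the retained rows are independent and identically distributed. In the limit their $(y,s,b)$ has its law under the model, and their hidden values have conditional law $Q_\alpha$.

Define $\beta^\circ_j=G_l(\chi_j,z_j)$ for $j$ in factor $l$, where $\chi_j$ is the interval containing $\beta_j^*$. By (13), $U(\beta^\circ)/N<L_*-4\Delta$ with high probability. Then $U/N<L_*-3\Delta$ on a supremum-norm neighbourhood of $\beta^\circ$ of prior mass at least $e^{-Cd}$, and so

$$\pi(U/N>L_*-2\Delta)\leqslant e^{Cd-\Delta N}\to0.\tag{15}$$

Our test runs the sampler on these rows for the given polynomial time. It accepts if there are $N$ rows, the sampler stops, and its output has $U/N>L_*-\Delta$. Only a bounded number of digits of each coordinate is needed. By (14), the acceptance probability under the null law equals the stopping probability on simulated data, up to $o(1)$. By (15) and the accuracy of the sampler on every dataset, the acceptance probability under the planted law is at most $\xi+o(1)$. Since $m=O(N)$, Hypothesis 1 gives the result. □

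## 5. Illustrations

The margins can often be signed through one observation. A polynomial of degree at most $t$ in $\eta=\mu+s^{\rm T}\beta$, with coefficients depending on $(y,s,b)$, has the same expectation under a $t$-admissible $Q$ as under $P_\gamma$. In particular, with $\eta_0=\mu+s^{\rm T}b$,

$$E_Q\{L'(y,\eta_0)(\eta-\eta_0)\}=0,\qquad E_Q(\eta-\eta_0)^2=E_Q\|\beta-b\|^2.\tag{16}$$

PROPOSITION 1. *Assume Property* 1.

(i) *If $L''(y,\cdot)>0$ on $J$ for every $y$, then $\tau=2$.*

(ii) *The order is bounded by a number depending only on $f$ and $J$, whatever the value of $r$.*

(iii) *Let $3\leqslant t\leqslant r$ and $f(y\mid\eta)\propto\exp\{\theta y\psi(\eta)\}$ for $y=\pm1$, where $\psi$ is a polynomial of degree $t$ with $\psi'>0$ on $J$. For all small $\theta>0$, $\kappa_{t-1}<0<\kappa_t$.*

*Proof.* Part (i) follows from Taylor's theorem and (16).

For (ii), write

$$L(y,\eta)-L(y,\eta_0)=L'(y,\eta_0)(\eta-\eta_0)+(\eta-\eta_0)^2W(y,\eta_0,\eta),$$

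where $W$ is continuous. Choose $c$ so that ${\rm kl}(\eta_0,\eta)\geqslant c(\eta-\eta_0)^2$, and approximate $W$ uniformly within $c/4$ by a polynomial of degree $t_0-2$. If $t_0\leqslant r$, comparison of $Q$ with $P_\gamma$ gives $\kappa_{t_0}\geqslant c/2$. Otherwise $\tau\leqslant r<t_0$.

In (iii), $L(y,\eta)-L(y,\eta_0)-{\rm kl}(\eta_0,\eta)$ is a polynomial of degree $t$ in $\eta$ with mean zero under $P_\gamma$. Hence $\kappa_t>0$ by (16). For the other inequality, let $\beta_l=\pm B$ be uniform and independent of $b_l$, and let $\psi_t$ be the leading coefficient of $\psi$. The law with density $1+{\rm sign}(\psi_t)\,y\prod_{l\leqslant t}(s_l\beta_l/B)$ with respect to $P_\gamma$ is $(t-1)$-admissible. Its numerator in (10) is $-\theta\,t!\,|\psi_t|B^t+O(\theta^2)$. □

Thus every exponent $1,3/2,\ldots,r/2$ occurs. The Dirichlet-multinomial model attains both extremes.

PROPOSITION 2. *Consider* (2) *with $r\geqslant3$ and fixed $n,k,\lambda$.*

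(i) *If $\mu+rB$ is sufficiently negative, then $\tau=2$.*

(ii) *Let $g$ be the $N(0,\sigma^2)$ density truncated to $[-B,B]$, with $\sigma$ fixed. If $\mu$ is sufficiently large and $B\geqslant\mu/r$, then $\kappa_{r-1}<0$, so $\tau=r$.*

*Proof.* As $\omega\to0$,

$$\frac{L''(y,\log\omega)}{\omega}\to\sum_{m=1}^{n-1}\frac1m-\sum_j\lambda_j\sum_{m=1}^{y_j-1}\frac1m>0.$$

Part (i) therefore follows from Proposition 1(i).

For (ii), let $\gamma_l$ make $\beta_l=\pm\mu/r$ uniform and independent of $b_l$. Then $\eta=2\mu X/r$, where $X$ counts the positive products $s_l\beta_l$. Call $y$ pure if all $n$ counts fall in one class. Under $Q$, given $(y,s,b)$, choose the signs of $\beta$ uniformly subject to $X$ being even if $y$ is pure and odd otherwise. Any $r-1$ signs remain uniform, so $Q$ is $(r-1)$-admissible.

A pure row has $\eta=0$ with probability $2^{1-r}$. In every other case $\eta\geqslant2\mu/r$. As $\mu\to\infty$, we have $\eta_0\to\infty$ in probability, uniformly in $B$, and (2) tends to the multinomial law at large predictors. The numerator of (10) therefore converges to

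$$-2^{1-r}\sum_{j=1}^k\lambda_j^n\log\{f(ne_j\mid0)/\lambda_j^n\},$$

where $e_j$ is the $j$th unit vector. This is negative, because $f(ne_j\mid0)$ is the $n$th moment of a nondegenerate variable with mean $\lambda_j$. □

The law $Q$ in part (ii) is a parity constraint. In the proof of Theorem 3 we may then take $q=2$, omit $\chi$, and let each $Q_\alpha$ be a slightly noisy parity. So for this model Hypothesis 1 is needed only in its most studied case, that of random $r$-variable parity equations with a small constant error rate. With three factors and the weak overdispersion of part (ii), the Gibbs sampler needs about $d$ rows, whereas under that assumption perfect sampling needs about $d^{3/2}$.

## 6. Concluding remarks

Theorem 3 is consistent with the reduction of Göbel et al. (2024), which requires a mixing bound known to hold for the instance at hand. The bound in Theorem 1 holds for nearly all simulated datasets. Under the assumptions of Theorem 3, however, no efficient diagnostic that is sound on every dataset can confirm it with nonvanishing probability. Otherwise we could run the Gibbs sampler when the diagnostic succeeds and use rejection sampling from the prior when it fails. Bhatnagar et al. (2010) proved that diagnosing convergence is hard for worst-case chains; here the difficulty arises for typical data from a correctly specified model.

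Our results have several limitations. The lower bound is conditional, and we do not decide the case $\kappa_{\tau-1}=0$. The constants in the composite algorithm come partly from compactness, and we make no claim about its speed at practical sample sizes. The effects are bounded, and $\mu$, $\lambda$ and the prior are known. The signed design describes crossed random slopes; it excludes ordinary random intercepts, whose likelihood does not identify all the effects. Extending the margins to vector predictors would be the first step towards covariates that act on the mean and the concentration together.

## Appendix

We use two matrix inequalities. In both, the $X_i$ are matrices with at most $n'$ rows and columns, $n'\geqslant2$, and

$$\mathcal V=\max\Big(\Big\|\sum_iEX_iX_i^{\rm T}\Big\|,\Big\|\sum_iEX_i^{\rm T}X_i\Big\|\Big).$$

If the $X_i$ are independent with mean zero, then (Tropp, 2015, Theorem I)

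$$E\Big\|\sum_iX_i\Big\|\leqslant C(\mathcal V\log n')^{1/2}+C\log n'\,(E\max_i\|X_i\|^2)^{1/2}.\tag{A1}$$

If they are fixed matrices multiplied by independent uniform signs, then (Tropp, 2012)

$${\rm pr}\Big(\Big\|\sum_iX_i\Big\|\geqslant x\Big)\leqslant2n'\exp\{-x^2/(2\mathcal V)\}.\tag{A2}$$

*Proof of Lemma* 4. Condition on $\beta^*$, except when counting its coordinates near the boundary.

For (i), the functions $U/N$ and $K$ are Lipschitz in supremum norm. A net of any fixed mesh has $e^{O(d)}$ points. Hoeffding's inequality and $N/d\to\infty$ give the claim.

For (ii), first take $b=\beta^*$. Chernoff's inequality gives $\max|R_j|\leqslant2D$ with high probability. Both $A$ and $H$ are sums of $N$ independent bounded matrices whose expected squares have norm $O(1/d)$. By (A1), each is within $o_p(D)$ of its mean. The mean of $H$ has least eigenvalue at least $cD$, because the Fisher information is bounded below.

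Apart from a bounded prior term, $V_j(v;\beta^*)-V_j(\beta^*_j;\beta^*)$ is a sum of $N$ independent bounded variables. Each is nonzero with probability at most $1/d$, and their total mean is at least $cD(v-\beta_j^*)^2$. Bernstein's inequality, with a union bound over $j$ and a fixed fine grid of $v$, gives

$$V_j(v;\beta^*)-V_j(\beta^*_j;\beta^*)\geqslant D\{c(v-\beta_j^*)^2-o_p(1)\}\tag{A3}$$

uniformly in $j$ and $v$. Moving $b$ by $\zeta$ in supremum norm changes $H$ and both sides of (A3) by $O(\zeta D)$. This proves parts (a)–(c) of Condition 1. Part (d) holds for $\zeta\leqslant\delta$ and $C_0=5r\max g$, by the law of large numbers applied to the events $|\beta_j^*|>B-2\delta$.

For (iii), define $\Delta_i$ as in the proof of Lemma 2, with $h=\beta-\beta^*$. For constants $\vartheta,\upsilon>0$ let

$$E_j=\Big\{\beta:\sum_{i\in R_j}|\Delta_i|>\vartheta D\Big\},\qquad E_0=\{\beta:\|\beta-\beta^*\|^2\leqslant\upsilon d\}.$$

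Membership of $E_j$ does not depend on $\beta_j$. Outside $E_j$, the function $V_j(\cdot\,;\beta)$ is within $C\vartheta D$ of $V_j(\cdot\,;\beta^*)$. Choose $\vartheta$ small in terms of $\zeta$. Then (A3) and (4) bound the conditional probability of $|\beta_j-\beta_j^*|>\zeta$ outside $E_j$ by $e^{-cD}$.

For any fixed $\upsilon$, part (i) and (9) give $\pi(E_0^c)\leqslant e^{-cN}$ with high probability, since a small cube around $\beta^*$ has prior mass at least $e^{-Cd}$. It remains to bound $\pi(E_0\cap E_j)$.

Let $\pi_{-j}$ be the posterior computed without the rows in $R_j$. If $|R_j|\leqslant2D$, then $\pi\leqslant e^{C_1D}\pi_{-j}$, where $C_1$ depends only on the model. Condition on such a set $R_j$ and on all the other rows. For fixed $\beta\in E_0$, the variables $|\Delta_i|$, $i\in R_j$, are independent and bounded, with means at most $\upsilon^{1/2}$. Choose $\upsilon$ so small that

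$$E\exp\{(C_1+3)|\Delta_i|/\vartheta\}\leqslant e^{1/2}.$$

Then ${\rm pr}(\beta\in E_j)\leqslant e^{-(C_1+2)D}$. Integrating against $\pi_{-j}$ shows that $\pi(E_0\cap E_j)$ has conditional mean at most $e^{-2D}$. By Markov's inequality and a union bound, it is at most $e^{-D}$ for every $j$ with high probability. Summing over $j$ and using $\log N=o(D)$ proves (iii). □

*Proof of Lemma* 6. The moment requirements follow from the law of large numbers when $\zeta$ is small. There are finitely many pairs $(S,\phi)$. Fix one, and let $T^*$ be its array at $b=\beta^*$. When all $|R_j|\leqslant2D$, the upper bound in (11) gives $\nu(T_{S,\phi}-T^*)\leqslant C\zeta$ for every $b$ under consideration. It suffices to prove that $E\nu(T^*)\to0$.

Write $a_{iS}=(u_i,v_i,w_i)$, and let $\sigma_i$ be independent uniform signs. Let $Y$ be the array $Y(a)=\sum_i\sigma_i1(a_{iS}=a)$. Given $\beta^*$, the array $T^*$ is a centred average of independent terms, and $|\phi|\leqslant1$. Symmetrization and the contraction principle give $E\nu(T^*)\leqslant2E\nu(Y)/N$.

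Put $W_i=e_{u_i}e_{v_i}^{\rm T}$. Separating the diagonal terms in the definition of $\nu$ gives

$$\nu(Y)^2\leqslant d_2(N+d_1^2\|Z\|),\qquad Z=\sum_wZ_w,\qquad Z_w=\sum_{i\ne i':\,w_i=w_{i'}=w}\sigma_i\sigma_{i'}W_i\otimes W_{i'}.\tag{A4}$$

Let $\Lambda=N/d^{t/2}\geqslant\log^3d$. Given all the $w_i$, the matrices $Z_w$ are independent with mean zero. Each ordered pair $(i,i')$ contributes $d_1^{-2}$ times the identity plus $d_1^{-3}$ times a permutation matrix to $E(ZZ^{\rm T})$, and similarly to $E(Z^{\rm T}Z)$. The expected number of pairs is at most $N^2/d_2$. The conditional variance parameter in (A1) therefore has mean at most $2\Lambda^2$.

Let $n_*$ be the largest number of rows sharing a value of $(u_i,w_i)$ or of $(v_i,w_i)$. These counts are binomial with means at most $\Lambda$, so Chernoff's inequality gives $En_*^2\leqslant C\Lambda^2$. With $Y_w=\sum_{i:w_i=w}\sigma_iW_i$, we have

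$$Z_w=Y_w\otimes Y_w-\sum_{i:w_i=w}W_i\otimes W_i.$$

The last sum has row and column sums at most $n_*$, so $\|Z_w\|\leqslant\|Y_w\|^2+n_*$. Given the design, (A2) and a union bound over $w$ yield $E\max_w\|Y_w\|^4\leqslant Cn_*^2\log^2d$. Hence $(E\max_w\|Z_w\|^2)^{1/2}\leqslant C\Lambda\log d$.

By (A1) and Jensen's inequality, $E\|Z\|\leqslant C\Lambda\log^2d$. Since $N^2=\Lambda^2d_1^2d_2$, inequality (A4) gives

$$E\nu(Y)^2/N^2\leqslant d_2/N+C\log^2d/\Lambda\to0.\qquad\square$$

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. In *Proc. 44th IEEE Symp. Found. Comp. Sci.*, pp. 298–307.

Allen, S. R., O'Donnell, R. & Witmer, D. (2015). How to refute a random CSP. In *Proc. 56th IEEE Symp. Found. Comp. Sci.*, pp. 689–708.

Barak, B. & Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *Proc. 29th Conf. Learn. Theory*, pp. 417–45.

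Bhatnagar, N., Bogdanov, A. & Mossel, E. (2010). The computational complexity of estimating convergence time. arXiv:1007.0089.

Daniely, A. & Shalev-Shwartz, S. (2014). Complexity theoretic limitations on learning DNF's. arXiv:1404.3378.

Ding, T., Liu, H., Yin, Y. & Zhou, C. (2025). Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982.

Feige, U. (2002). Relations between average case complexity and approximation complexity. In *Proc. 34th ACM Symp. Theory Comp.*, pp. 534–43.

Feldman, V., Perkins, W. & Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comp.* **47**, 1294–338.

Foll, M. & Gaggiotti, O. (2006). Identifying the environmental factors that determine the genetic structure of populations. *Genetics* **174**, 875–91.

Göbel, A., Liu, J., Manurangsi, P. & Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

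Huber, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Prob.* **14**, 734–53.

Kothari, P. K., Mori, R., O'Donnell, R. & Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. In *Proc. 49th ACM Symp. Theory Comp.*, pp. 132–45.

Kunisky, D. (2023). Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. arXiv:2307.12581.

Levin, B. & Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: Proof of a conjecture of I. J. Good. *Ann. Statist.* **5**, 79–87.

Mei, S., Bai, Y. & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46**, 2747–74.

Menz, G. & Otto, F. (2013). Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. *Ann. Prob.* **41**, 2182–224.

Murdoch, D. J. (2000). Exact sampling for Bayesian inference: Unbounded state spaces. *Fields Inst. Commun.* **26**, 111–21.

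Murdoch, D. J. & Green, P. J. (1998). Exact sampling from a continuous state space. *Scand. J. Statist.* **25**, 483–502.

Papaspiliopoulos, O., Roberts, G. O. & Zanella, G. (2020). Scalable inference for crossed random effects models. *Biometrika* **107**, 25–40.

Propp, J. G. & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algor.* **9**, 223–52.

Stein, N. M. & Meng, X.-L. (2013). Practical perfect sampling using composite bounding chains: The Dirichlet-multinomial model. *Biometrika* **100**, 817–30.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

Tropp, J. A. (2015). The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.
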